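# The Exact Signaling Cost of Removing the Half-Duplex Penalty in Buffered Two-Hop MIMO Relay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered half-duplex relays allow both hops of a MIMO relay system to be active at once. In the protocol of Wang, Lau and Cui, the two hops share $N_R$ streams, where $N_R$ is the number of antennas per relay, so the multiplexing gain is at most $N_R/2$. We determine how far this gain can be raised as a function of the number of control bits that the relays broadcast per frame. The tradeoff is an explicit polygon, for all antenna numbers and any fixed number of relays. With $o(\log \mathrm{SNR})$ bits, the gain $N_R/2$ cannot be exceeded. When the full-duplex gain $N$ is larger than $N_R/2$, reaching it takes $N(2N-N_R)\log\mathrm{SNR}$ bits to first order. The lower bound allows arbitrary interactive channel quantizers. It holds for arbitrary interleaved codes, and for per-frame superposition and dirty-paper coding with arbitrary input distributions. Its proof extends the aligned images argument from pairs of codewords to tuples. The same argument shows that the $N^2\log\mathrm{SNR}$ feedback bits used by block diagonalization in a two-user MIMO broadcast channel are necessary for any scheme.

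## I. Introduction

A half-duplex relay station (RS) cannot listen while it transmits, which can cost half of the multiplexing gain. Wang, Lau and Cui [1] reduce this loss by *buffered decode and forward* (BDF). The source sends to one RS while a second RS forwards buffered data and nulls its interference at the first. An auction based on local channel state information (CSI) selects the pair. Related protocols neglect the inter-relay interference [2] or suppress it by beamforming [3]. The source can also help, because it knows the interfering data. With global CSI it can use dirty-paper coding [4], or cancel the interference using a copy of the relay buffers [5]. These methods require accurate knowledge of a remote channel, whereas [1] aims at local CSI and light signaling. This raises the question of how many control bits each improvement on BDF requires.

The difficulty lies in the lower bound. Feedback scaling laws such as [6], [7] concern particular precoders and quantizers. The closest converse for general codes is the aligned images bound of Davoodi and Jafar [8], which estimates the probability that two codewords look alike at a receiver. It gives the right feedback scaling for single-antenna receivers. Its multi-antenna extensions [9] assume that every channel coefficient retains an error of prescribed size and bounded density, which an arbitrary vector quantizer need not leave. With $N$ antennas per node and no such assumption, counting pairs shows that $N\log\mathrm{SNR}$ bits are needed to remove the penalty, while cancellation uses $N^2\log\mathrm{SNR}$. To our knowledge, this gap has not been closed, either for relays or for the MIMO broadcast channel.

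We close the gap and find the whole tradeoff. We first give a distributive scheme that combines the nulling of [1] with cancellation as in [5] and quantizes only one block of one channel matrix. We then prove an entropy inequality showing that this scheme is optimal. The proof draws several codewords that look alike at the receiving RS, each at its own distance scale, and measures what they reveal about the channel. It borrows the alignment viewpoint of [8] and the use of conditionally independent copies [10]. From projection theory it borrows the use of non-concentrated sets [11], [12]. The choice of nested scales and the resulting inequality are the new parts.

## II. System Models

### A. System Architecture and Physical Layer Model

As in [1], the source and the destination have $N_T$ antennas each and no direct link. There are $M\ge2$ half-duplex RSs with $N_R$ antennas each. Every frame has one receiving relay $m$ (the Rx-RS) and one transmitting relay $n\ne m$ (the Tx-RS). If the source sends $X$ and the Tx-RS sends $U$, either of which may be zero, then the Rx-RS and the destination receive

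$$Y_R=\mathbf H_{S,m}X+\mathbf H_{n,m}U+\text{noise},\qquad Y_D=\mathbf H_{n,D}U+\text{noise}.\tag{1}$$

**Assumption 1 (Fading and Power).** The channel entries and noise samples are i.i.d. $\mathcal{CN}(0,1)$. The channels are constant within a frame and independent across frames. The expected power of each node, averaged over the horizon of $T$ frames, is at most $\rho$.

Logarithms are to base 2, and $H(\cdot)$ denotes entropy. We write

$$L=\log\rho,\qquad N=\min(N_T,N_R),\qquad a=N_R-N,\qquad K=2N-N_R .$$

If $K\le0$, BDF already carries $N$ streams on each hop, so we assume $K\ge1$. Constants in $O(\cdot)$ depend on neither $\rho$ nor $T$.

### B. Distributive Signaling Protocol

The local CSI of RS $m$ consists of $\mathbf H_{S,m}$ and its outgoing channels $\mathbf H_{m,n}$ and $\mathbf H_{m,D}$.

**Assumption 2 (Control Messages).** Before each frame, the RSs may broadcast messages on an error-free control channel, in any number of stages. The *public information* consists of the earlier messages, the arrival counts at the source and shared randomness. It determines who speaks next and a prefix-free set from which that message is taken. It also determines the Rx-RS and the Tx-RS. Each message is a function of the public information and of the sender's present and past local CSI.

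Local queue lengths are functions of these data, so queue-aware auctions are included. Let $F$ be the transcript of all $T$ frames. Let $\Theta$ collect all channel matrices, arrival counts and shared randomness. Let $\Theta_m$ be $\Theta$ with the matrices $\mathbf H_{S,m}(1),\dots,\mathbf H_{S,m}(T)$ removed. The channel knowledge of any transmitter other than RS $m$ is then contained in $(\Theta_m,F)$.

### C. Buffered Decode and Forward with General Codes

As in [1], each information bit passes through exactly one RS. Buffers may be unlimited. We consider two kinds of coding. The first keeps the convention of [1] that the rates of a long frame are given by mutual information, but allows any input distribution.

**Definition 1 (Per-Frame Coding).** In a frame with Rx-RS $m$, the data $(\Theta_m,F)$ select a joint law for $X$, $U$ and two auxiliary variables $V',V''$. For the realized channels, the rates $R_{SR},R_{RD}\ge0$ of the two hops satisfy

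$$\begin{aligned}R_{SR}&\le I(V'';Y_R|V')-I(V'';U|V'),\qquad R_{RD}\le I(U;Y_D),\\ R_{SR}+R_{RD}&\le I(V',V'';Y_R)+I(U;Y_D|V')-I(V'';U|V').\end{aligned}\tag{2}$$

The throughput $R$ is the smaller of the long-run expected averages of $R_{SR}$ and $R_{RD}$.

These are the usual conditions for superposition coding with Gel'fand–Pinsker binning [13]. The variable $V'$ is the part of the interference that the Rx-RS decodes. Linear precoding, interference decoding and dirty-paper coding are special cases.

**Definition 2 (Interleaved Coding).** The code uses one symbol of each frame. The other symbols may carry parallel copies of the code that share the control messages. The payload consists of $TR$ uniform bits independent of $\Theta$, and the public information splits it into parts $W_1,\dots,W_M$. In a frame with Rx-RS $m$ and Tx-RS $n$:

- $X$ is any function of the payload and $(\Theta_m,F)$;
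- $U$ is any function of $W_n$ and $(\Theta_m,F)$.

Each RS $m$ must recover $W_m$ from the frames in which it is the Rx-RS, and the destination must recover the payload. The decoders know $\Theta$, and the error probability must vanish as $T\to\infty$.

**Remark 1.** Both definitions give the transmitters more than local CSI and impose no causality on their signals. This only strengthens the lower bound. Our scheme is causal and its transmitters use local CSI only. As in [1], the destination needs to know its precoded channel.

## III. Problem Formulation

Let $B$ be the long-run expected number of control bits per frame, summed over the RSs.

**Problem 1 (Minimum Signaling Overhead).** Consider the pairs $(d,b)$ for which some family of schemes has $R\ge(d-o(1))L$ and $B\le(b+o(1))L$ as $\rho\to\infty$. Call the points in the closure of this set *achievable*. For each multiplexing gain $d$, find the least achievable overhead $b^*(d)$.

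The protocol of [1] uses at most $N_R$ streams on the two hops together. It therefore has $d\le N_R/2$ under every control policy.

## IV. Optimal Tradeoff between Overhead and Multiplexing Gain

The solution has the corner points

$$d_j=a+\frac{K^2}{2K-j},\qquad b_j=\frac{K\,j(a+j)}{2K-j},\qquad j=0,1,\dots,K.\tag{3}$$

They run from $(N_R/2,\,0)$ to $(N,\,NK)$.

### A. Distributive Scheme with Partial Cancellation

A *mode* $(p,q)$, with $0\le p,q\le N$ and $j=p+q-N_R\ge0$, carries $p$ streams on the first hop and $q$ on the second. Note that $j\le p$.

Let $\mathbf A$ be the upper left $p\times p$ block of $\mathbf H_{S,m}$, and let $\mathbf E$ consist of the first $j$ columns of $\mathbf A$. The Rx-RS broadcasts a quantized version $\hat{\mathbf E}$. The source has new symbols $s_0\in\mathbb C^p$. The Tx-RS has buffered symbols $s_1\in\mathbb C^j$ and $s_2\in\mathbb C^{N_R-p}$, which the source can reproduce from its own copy of the data. Padding $s_0$ and $s_1$ with zeros to length $N_T$ in the first formula, set

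$$X=s_0+s_1,\qquad U=\mathbf H_{n,m}^{-1}\begin{bmatrix}-\hat{\mathbf E}s_1\\ s_2\end{bmatrix}.\tag{4}$$

The first $p$ antennas of the Rx-RS then receive $\mathbf As_0+(\mathbf E-\hat{\mathbf E})s_1$ plus noise. The source needs no CSI.

**Lemma 1 (Achievability).** With two RSs and either kind of coding, the polygon through the points (3) is achievable.

*Proof:* See Appendix A.

### B. An Entropy Inequality for Arbitrary Channel Side Information

For $j=0,\dots,K-1$, put

$$\mu_j=\frac{j(j+1)}K,\qquad \beta_j=a+2j+1-\mu_j>0 .\tag{5}$$

Let $\lfloor\cdot\rfloor$ round all real and imaginary parts down. Let $\mathbf H=(\mathbf H(t))_{t\le T}$ be independent $N_R\times N_T$ matrices with i.i.d. $\mathcal{CN}(0,1)$ entries. Let $\boldsymbol\Pi(t)$ be an $a\times N_R$ matrix, determined by $\mathbf H(t)$, with orthonormal rows and $\boldsymbol\Pi(t)\mathbf H(t)=0$. It is empty when $a=0$.

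**Lemma 2 (Higher-Order Aligned Images).** Let $\Omega$ be any random variable. Let the sequences $X(t)\in\mathbb C^{N_T}$ and $Z(t)\in\mathbb C^{N_R}$ be jointly independent of $\mathbf H$ given $\Omega$. Let $\boldsymbol\Lambda(t)$ be $N\times N_R$ matrices determined by $\Omega$. Suppose that, for a constant $c_0$,

$$\frac1T\sum_t\mathbb E\log\big(1+\|X(t)\|^2+\|Z(t)\|^2\big)\le L+c_0,\qquad \frac1T\sum_t\mathbb E\log\big(1+\|\boldsymbol\Lambda(t)\|\big)\le c_0 .\tag{6}$$

Define, frame by frame, the sequences

$$\bar Y=\lfloor\mathbf HX+Z\rfloor,\qquad \bar Y^\perp=\lfloor\boldsymbol\Pi Z\rfloor,\qquad D=\lfloor\boldsymbol\Lambda Z\rfloor .$$

Then, for $j=0,\dots,K-1$,

$$\beta_j\big[H(D|\Omega)-H(\bar Y|\mathbf H,\Omega)\big]-\mu_jH(\bar Y|\bar Y^\perp,\mathbf H,\Omega)\le I(\mathbf H;\Omega)+O\big(T\sqrt{L\log L}\big).\tag{7}$$

*Proof:* See Appendix B.

**Remark 2 (Interpretation of Lemma 2).** In the relay system, $Z$ is the interference at the Rx-RS and $D$ is the signal at the destination. The bracket in (7) measures the information that reaches the destination without occupying the Rx-RS. A linear scheme hides $j$ of $N$ streams by making an $N_R\times N$ matrix lose $j$ units of rank. This condition has codimension $j(a+j)$, the count familiar from the diversity–multiplexing tradeoff [14]. Lemma 2 shows that nonlinear codes and quantizers cannot hide the streams more cheaply. For $a=j=0$, it is in essence the bound of [8].

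### C. Lower Bound and Optimality

**Lemma 3 (Lower Bound on the Overhead).** Every scheme under Definition 1 or Definition 2 satisfies $R\le NL+O(1)$ and, for $j=0,\dots,K-1$,

$$B\ge\beta_j(2R-N_RL)-\mu_j(NL-R)-O\big(\sqrt{L\log L}\big).\tag{8}$$

*Proof:* See Appendix C.

Lemmas 1 and 3 together solve Problem 1.

**Theorem 1 (Exact Tradeoff).** Fix $M\ge2$ and either kind of coding. No gain above $N$ is achievable, and $b^*(d)=0$ for $d\le N_R/2$. On $[N_R/2,\,N]$, the function $b^*$ is the linear interpolation of the points (3). In particular:

1. With $o(\log\rho)$ control bits per frame, the multiplexing gain is at most $N_R/2$.
2. The overhead needed to remove the half-duplex penalty is $b^*(N)=N(2N-N_R)$.

*Proof:* Lemma 3 gives $b\ge\beta_j(2d-N_R)-\mu_j(N-d)$. We have

$$2d_i-N_R=\frac{Ki}{2K-i},\qquad N-d_i=\frac{K(K-i)}{2K-i}.$$

At $d=d_i$, the lower bound therefore equals

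$$b_i-\frac{K(i-j)(i-j-1)}{2K-i}.$$

So the bound with index $j$ is the line through corners $j$ and $j+1$. Lemma 1 achieves the segment between them. ∎

### D. Application to the MIMO Broadcast Channel

Consider a transmitter with $2N$ antennas and two users with $N$ antennas each. The Rayleigh fading is i.i.d. over symbols and known to the receivers. Block diagonalization attains the sum multiplexing gain $2N$ with $N^2L+O(1)$ feedback bits per user [7].

**Theorem 2 (Necessary Feedback).** Suppose the transmitter knows the channel of user 1 exactly. Suppose it learns the channel of user 2 only through a function of the channels whose entropy is at most $bL$ per symbol. If any code attains the sum multiplexing gain $N+g$, then

$$b\ge(2j+1)g-j(j+1),\qquad j=0,\dots,N-1.$$

In particular, the sum gain $2N$ requires $b\ge N^2$.

*Proof:* See Appendix D.

## V. Examples and Discussions

The table lists the corner points for several antenna configurations. The first corner is the limit of the protocol of [1], and the last is the full-duplex gain.

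| $(N_T,N_R)$ | Corner points $(d_j,b_j)$ |
|---|---|
| $(2,2)$ | $(1,0),\ (4/3,2/3),\ (2,4)$ |
| $(2,3)$ | $(3/2,0),\ (2,2)$ |
| $(3,4)$ | $(2,0),\ (7/3,4/3),\ (3,6)$ |
| $(4,4)$ | $(2,0),\ (16/7,4/7),\ (8/3,8/3),\ (16/5,36/5),\ (4,16)$ |

The first improvements are much cheaper than the last. Time sharing between nulling and full cancellation costs $b=N(2d-N_R)$. For $N_T=N_R$, this is $N$ times the optimum on the first segment. At the last corner, the optimum is $N$ times the pairwise bound $b\ge2d-N$.

The polygon also limits delay-aware control. If the arrival rate exceeds the throughput allowed by (8), then the backlog grows linearly or a positive fraction of the traffic is dropped, whatever value function the auction uses. For i.i.d. arrivals with finite variance and mean below its throughput, the per-frame scheme of Appendix A has finite average delay.

The lower bound has two limits of scope. First, it does not cover codes that place several dependent symbols in one frame, other than those described by (2). The proof of Lemma 2 needs a fresh channel matrix for each symbol, and we do not settle that more general case. Second, the bound concerns the architecture of [1], with one Rx-RS per frame and relays that decode their own bits. Overhearing by several RSs [15] and other forms of relaying [16] can avoid the penalty in different ways.

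## VI. Summary

We have determined, to first order in $\log\rho$, the signaling needed to improve buffered decode and forward. The stream constraint of [1] is optimal when the control messages occupy $o(\log\rho)$ bits. Beyond that point, quantizing one block of the source–relay channel is optimal, and $N(2N-N_R)\log\rho$ bits remove the half-duplex penalty. The converse rests on an entropy inequality that assumes nothing about the channel quantizer beyond its information rate.

## Appendix A: Proof of Lemma 1

*One frame.* Fix $\eta\in(0,1/2)$ and a mode $(p,q)$. Form $\hat{\mathbf E}$ by clipping the real and imaginary parts of $\mathbf E$ to $[-L,L]$ and rounding them to multiples of $\rho^{-1/2}$. This takes $jpL+O(\log L)$ bits. Let the symbols in (4) be i.i.d. $\mathcal{CN}(0,\rho^{1-\eta})$.

If no entry is clipped, the residual interference $(\mathbf E-\hat{\mathbf E})s_1$ has power $O(1)$. The matrix $\mathbf A$ is almost surely invertible. As $\rho\to\infty$, the matrix from $(s_1,s_2)$ to the destination converges to

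$$\mathbf H_{n,D}\mathbf H_{n,m}^{-1}\,\mathrm{diag}(-\mathbf E,\mathbf I).$$

This limit almost surely has rank $q$, since $j\le p$ and $q\le N_T$. Hence, with probability tending to one, both transmit powers are at most $\rho$ and

$$I(s_0;Y_R)\ge p(1-2\eta)L,\qquad I(U;Y_D)\ge q(1-2\eta)L.$$

The Rx-RS can check the first inequality locally. The Tx-RS can check the second, and its own power. Each broadcasts one bit, and both transmitters stay silent unless all checks succeed. In a successful frame, these rates satisfy (2) with $V'$ constant and $V''=s_0$.

*A cycle.* For corner $j$, use $K$ steps in mode $(a+j,N)$ and $K-j$ steps in mode $(N,a)$. Each step waits for a successful frame. Both hops carry the same number of streams in a cycle, because

$$K(a+j)+(K-j)N=KN+(K-j)a=(2K-j)\,d_j .$$

During a cycle, one RS receives a batch while the other forwards the previous batch. The two RSs then swap roles.

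The expected cycle length tends to $2K-j$, and a cycle uses $(Kj(a+j)+o(1))L$ control bits in expectation. Letting $\eta\to0$ gives $(d_j,b_j)$. Joining the steps of several cycles into one longer cycle, and taking the closure, gives the segments.

For interleaved coding, stretch each step over many successful frames and use Gaussian random codes across them. The same mutual informations give the same rates.

*Delay.* Under per-frame coding, each RS holds at most one batch, padded if necessary. At the starts of cycles, the source backlog left after removing a batch obeys a Lindley recursion with i.i.d. increments. For i.i.d. arrivals with finite variance and mean below the throughput, these increments have negative mean and finite variance. The mean backlog is then finite, and so is the mean delay. ∎

## Appendix B: Proof of Lemma 2

Put $k=a+2j+1$, $\mu=\mu_j$ and $\epsilon=\sqrt{(\log L)/L}$. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to an additive term $O(T\sqrt{L\log L})$.

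We may assume that $(X,Z)$ is a function of $(\Omega,D)$. Indeed, without changing the joint law, we can generate $(X,Z)$ from $(\Omega,D)$ and a uniform variable $\xi$ independent of $(\Omega,D,\mathbf H)$. Adding $\xi$ to $\Omega$ preserves the hypotheses, $H(D|\Omega)$ and $I(\mathbf H;\Omega)$. It cannot increase the two entropies that are subtracted in (7).

From now on, entropies and mutual informations are conditioned on $\Omega$ unless $\Omega$ appears explicitly. Thus $I(D;\mathbf H)=0$. Since $\bar Y$ is a function of $(D,\mathbf H)$, the left side of (7) equals $\beta_jJ-\mu x$, where

$$J=H(D|\bar Y,\mathbf H),\qquad x=H(\bar Y|\bar Y^\perp,\mathbf H).$$

**Step 1: Nested boxes.** A *box* is a product $\mathcal B=\prod_t\mathcal B(t)$ of half-open dyadic cubes in $\mathbb C^{N_R}=\mathbb R^{2N_R}$. The cube $\mathcal B(t)$ has side $2^{r(t)}$ for an integer $r(t)\ge0$. Call the vector $r$ the *shape* of the box, and put $|\mathcal B|=\prod_t4^{r(t)}$. A box is determined by its shape and any one of its points.

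We construct random boxes $\mathcal B_0\supseteq\dots\supseteq\mathcal B_k\ni Z$, each a function of $(\Omega,\mathbf H,D)$. Let $r_l$ be the shape of $\mathcal B_l$, and put

$$v_l=\mathbb E\log|\mathcal B_l|,\qquad P_l=(\bar Y,\mathcal B_0,\dots,\mathcal B_l),\qquad J_l=H(D|\mathbf H,P_l).$$

Let $r_0(t)$ be the least nonnegative integer with $\|Z(t)\|<2^{r_0(t)}$. This defines $\mathcal B_0$, and (6) gives $v_0=O(TL)$. A nonnegative integer variable with mean $u$ has entropy at most $\log(e(1+u))$. By concavity, every random shape $r\le r_0$ has $H(r)=O(T\log L)$. Given $r_0$, each cube of $\mathcal B_0$ has the origin as a vertex, so there are at most $4^{N_RT}$ possible boxes. Hence $H(\mathcal B_0)\lesssim0$, and $H(r_l)\lesssim0$ for every $l$.

To define $\mathcal B_l$ for $l\ge1$, put $s=l-1+\epsilon$. Fix the values of $(\Omega,\mathbf H,P_{l-1})$, and let $\nu_1$ be the conditional law of $Z$. For $i=1,2,\dots$, proceed as follows until no mass remains:

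- Among the finitely many boxes $\mathcal B\subseteq\mathcal B_{l-1}$, let $\mathcal B^i$ maximize $\nu_i(\mathcal B)/|\mathcal B|^s$, breaking ties in a fixed order.
- Obtain $\nu_{i+1}$ from $\nu_i$ by deleting the mass in $\mathcal B^i$.

Let $\mathcal B_l$ be the first chosen box that contains $Z$. Given $\mathcal B_l=\mathcal B^i$, the law of $Z$ is the normalized restriction of $\nu_i$ to $\mathcal B^i$. By maximality,

$$\Pr[Z\in\mathcal B\mid\Omega,\mathbf H,P_l]\le\big(|\mathcal B|/|\mathcal B_l|\big)^{l-1+\epsilon}\quad\text{for every box }\mathcal B\subseteq\mathcal B_l .\tag{9}$$

Let $u_i$ be the total mass of $\nu_i$, and let $w_i=u_i-u_{i+1}=\nu_i(\mathcal B^i)$. Comparing $\mathcal B^i$ with the candidate $\mathcal B_{l-1}$ gives

$$w_i\ge u_i\big(|\mathcal B^i|/|\mathcal B_{l-1}|\big)^s .$$

Also, $\sum_iw_i\log(1/u_i)\le\int_0^1\log(1/u)\,du=\log e$. Averaging $\sum_iw_i\log(1/w_i)$ over the conditioning, we obtain

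$$H(\mathcal B_l|\mathbf H,P_{l-1})\le(l-1+\epsilon)(v_{l-1}-v_l)+\log e .$$

Now $J_l=J-H(\mathcal B_0,\dots,\mathcal B_l|\bar Y,\mathbf H)$ and $\epsilon v_0\lesssim0$. Summing over the levels gives

$$J_l\gtrsim J-\sum_{i=1}^{l-1}(v_i-v_l),\qquad l=1,\dots,k.\tag{10}$$

**Step 2: Upper bounds on what aligned copies reveal.** Given $(\Omega,\mathbf H,D)$, draw $D_1,\dots,D_k$ independently, with $D_l$ distributed as $D$ given $(\Omega,\mathbf H,P_l)$. Let $(X_l,Z_l)$ be the signals belonging to $D_l$. Then $(\Omega,\mathbf H,P_l,D_l)$ has the same law as $(\Omega,\mathbf H,P_l,D)$. In particular,

$$Z_l\in\mathcal B_l,\qquad\lfloor\mathbf HX_l+Z_l\rfloor=\bar Y.$$

Put $I_l=I(\mathbf H;D_l|D)=H(D_l|D)-J_l$. Since $(D,r_l)$ determines $\mathcal B_l$,

$$I_l\le H(r_l)+H(D_l|\mathcal B_l)-J_l\lesssim H(D|\mathcal B_l)-J_l .$$

We bound the last expression in two ways.

First, given $\mathcal B_l$, the lattice point $D(t)\in\mathbb C^N$ lies in a known ball of radius $O\big((1+\|\boldsymbol\Lambda(t)\|)2^{r_l(t)}\big)$. Counting lattice points and using (6) gives $H(D|\mathcal B_l)\le Nv_l+O(T)$. With (10), this yields

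$$I_l\lesssim Nv_l-J+\sum_{i=1}^{l-1}(v_i-v_l).\tag{11}$$

Second, $I(D;\mathbf H|\mathcal B_l)\le I(D,r_l;\mathbf H)\le H(r_l)\lesssim0$. Therefore

$$I_l\lesssim H(D|\mathcal B_l,\mathbf H)-J_l=H(P_l|\mathcal B_l,\mathbf H)\lesssim H(\bar Y|\mathcal B_l,\mathbf H).$$

The last step holds because the earlier boxes are determined by $\mathcal B_l$ and their shapes. Given $(\mathcal B_l,\mathbf H)$, the point $\bar Y^\perp(t)\in\mathbb C^a$ lies in a known ball of radius $O(2^{r_l(t)})$. So $H(\bar Y^\perp|\mathcal B_l,\mathbf H)\le av_l+O(T)$, and

$$I_l\lesssim av_l+x.\tag{12}$$

**Step 3: A lower bound on what the copies reveal.** Let $\delta_l(t)$ be the distance from $Z_l(t)$ to the complex affine span of $Z(t),Z_1(t),\dots,Z_{l-1}(t)$. We first show that

$$\mathbb E\sum_t\log\big(1+\delta_l(t)^2\big)\gtrsim v_l .\tag{13}$$

Condition on $(\Omega,\mathbf H,D,D_1,\dots,D_{l-1})$. This fixes $\mathcal B_l$ and the spans, which have real dimension at most $2(l-1)$. The conditional law of $Z_l$ obeys (9).

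Let $g(t)$ be the largest integer in $[0,r_l(t)]$ with $\delta_l(t)\le2^{r_l(t)-g(t)}$, and put $g(t)=0$ if there is none. In all cases,

$$\log\big(1+\delta_l(t)^2\big)\ge2\big(r_l(t)-g(t)-1\big).$$

The points of $\mathcal B_l(t)$ that give a specified value $g(t)$ are covered by at most $c\,4^{(l-1)g(t)}$ dyadic subcubes of side $2^{r_l(t)-g(t)}$. Here $c$ depends only on $N_R$. Write $|g|=\sum_tg(t)$. By (9), a specified vector $g$ has probability at most

$$c^T\,4^{(l-1)|g|}\,4^{-(l-1+\epsilon)|g|}=c^T4^{-\epsilon|g|}.$$

Summing over $g$ gives $\mathbb E\,2^{\epsilon|g|}\le\big(c/(1-2^{-\epsilon})\big)^T$. By Jensen's inequality, $\mathbb E|g|=O\big(T\epsilon^{-1}\log(1/\epsilon)\big)\lesssim0$. This proves (13).

Next we bound the prior probability that a fixed tuple is aligned. For one frame, let $\mathbf A$ and $\mathbf C$ have columns $X_l(t)-X(t)$ and $Z_l(t)-Z(t)$, for $l=1,\dots,k$. Alignment implies

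$$\|\mathbf H(t)\mathbf A+\mathbf C\|_F^2\le2N_Rk.$$

Regard $\mathbf A$ and $\mathbf C$ as fixed, and put $\boldsymbol\Sigma=\mathbf I+\mathbf A^\dagger\mathbf A$ and $\boldsymbol\Sigma'=\mathbf I+\mathbf C^\dagger\mathbf C$. For a matrix $\mathbf G$ with i.i.d. $\mathcal{CN}(0,1)$ entries, Gaussian integration gives

$$\begin{aligned}\mathbb E\,e^{-\|\mathbf{GA}+\mathbf C\|_F^2}&=(\det\boldsymbol\Sigma)^{-N_R}\,e^{-\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf C^\dagger\mathbf C)}\\&\le e^k(\det\boldsymbol\Sigma')^{-N_R}\,\det(\boldsymbol\Sigma^{-1}\boldsymbol\Sigma')^{N_R}\,e^{-\operatorname{tr}(\boldsymbol\Sigma^{-1}\boldsymbol\Sigma')}\\&\le O(1)\,(\det\boldsymbol\Sigma')^{-N_R}.\end{aligned}$$

The second line uses $\operatorname{tr}\boldsymbol\Sigma^{-1}\le k$. The third holds because $\boldsymbol\Sigma^{-1}\boldsymbol\Sigma'$ has positive eigenvalues and $u^{N_R}e^{-u}$ is bounded for $u>0$.

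The matrix $\boldsymbol\Sigma'$ is the Gram matrix of the columns of $\mathbf I$ stacked on $\mathbf C$. Gram–Schmidt therefore gives $\det\boldsymbol\Sigma'\ge\prod_l(1+\delta_l(t)^2)$. By Markov's inequality,

$$\Pr\big[\|\mathbf{GA}+\mathbf C\|_F^2\le2N_Rk\big]\le O(1)\prod_{l=1}^k\big(1+\delta_l(t)^2\big)^{-N_R}.\tag{14}$$

Given $(\Omega,D,D_1,\dots,D_k)$, the law of $\mathbf H$ is supported on the product over $t$ of the sets in (14). A law supported on a set of prior probability $\pi$ has divergence at least $\log(1/\pi)$ from the prior. The prior is independent over frames, so (13) and (14) give

$$I(\mathbf H;\Omega,D,D_1,\dots,D_k)\gtrsim N_R\sum_{l=1}^kv_l .$$

The left side is at most $I(\mathbf H;\Omega)+\sum_lI_l$. This follows from $I(\mathbf H;D|\Omega)=0$ and the independence of the copies given $(\Omega,\mathbf H,D)$. Hence

$$I(\mathbf H;\Omega)\gtrsim\sum_{l=1}^k(N_Rv_l-I_l).\tag{15}$$

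**Step 4: Eliminating the scales.** Put $\theta_l=\min\{1,\max\{0,\mu-l+1\}\}$, so that $\sum_{l\le p}\theta_l=\min(p,\mu)$ for integers $p\ge1$. Since $\mu\le j<k$, the $k$ weights sum to $\mu$.

In (15), bound $I_l$ by $\theta_l$ times (12) plus $1-\theta_l$ times (11). Using $N_R=N+a$, we obtain

$$I(\mathbf H;\Omega)\gtrsim\beta_jJ-\mu x+\Phi(v),$$

where

$$\Phi(v)=\sum_{l=1}^k\Big\{\theta_lNv_l+(1-\theta_l)\Big[av_l-\sum_{i=1}^{l-1}(v_i-v_l)\Big]\Big\}.$$

It remains to show that $\Phi(v)\ge0$. The function $\Phi$ is linear, and $v_1\ge\dots\ge v_k\ge0$. So it suffices to check the vectors with $p$ ones followed by zeros, for $1\le p\le k$. For such a vector, with $u=\min(p,\mu)$,

$$\Phi=Nu+a(p-u)-p(k-p-\mu+u)=Ku-p(2j+1-p-\mu+u).$$

If $p\ge\mu$, this equals $(p-j)(p-j-1)$. If $p<\mu$, it equals $p(K-j)(K-j-1)/K$. A product of two consecutive integers is nonnegative, so $\Phi\ge0$ in both cases. ∎

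## Appendix C: Proof of Lemma 3

**Removing the noise.** Let $S\in\mathbb C^p$, and let $G$ be standard Gaussian noise independent of $(S,\Xi)$. We use the standard estimate

$$\big|I(S;S+G|\Xi)-H(\lfloor S\rfloor|\Xi)\big|=O(p).\tag{16}$$

For one direction, $I(S;S+G|\lfloor S\rfloor,\Xi)\le p\log3$, since each coordinate of $S-\lfloor S\rfloor$ has power at most 2. For the other, $H(\lfloor S\rfloor|S+G)=O(p)$, since each coordinate of the lattice vector $\lfloor S+G\rfloor-\lfloor S\rfloor$ has bounded second moment.

Now suppose that $G$ is independent of $(S,\Xi,V)$. Applying (16) with and without $V$ in the conditioning shows that $I(V;S+G|\Xi)$ and $I(V;\lfloor S\rfloor|\Xi)$ also differ by $O(p)$.

**Two rate inequalities.** Let $X_m$ and $U_m$ be the transmitted sequences, set to zero in the frames where $m$ is not the Rx-RS. Let $Y_{R,m}$ and $Y_{D,m}$ be the corresponding outputs. Let $\boldsymbol\Pi$ be defined from $\mathbf H=\mathbf H_{S,m}$. Then $\boldsymbol\Pi Y_{R,m}$ is a noisy function of $U_m$ alone, given $\Theta$. We claim that, for suitable variables $V_m$,

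$$TR\le\sum_mI(V_m;Y_{R,m}|\boldsymbol\Pi Y_{R,m},\Theta)+o(T),\tag{17}$$

$$2TR\le\sum_m\big[I(V_m;Y_{R,m}|\Theta)+I(U_m;Y_{D,m}|V_m,\Theta)\big]+o(T).\tag{18}$$

For interleaved coding, take $V_m=W_m$. Fano's inequality at the RSs and at the destination gives

$$TR\le\sum_mI(V_m;Y_{R,m}|\Theta)+o(T),\qquad TR\le\sum_mI(U_m;Y_{D,m}|\Theta)+o(T).$$

The sequence $U_m$ is sent by the other RSs, so it is independent of $V_m$ given $\Theta$. Both claims follow.

For per-frame coding, put $V=(V',V'')$ in each frame. Data processing shows that $I(V'';U|V')$ is at least $I(V'';\boldsymbol\Pi Y_R|V')$ and at least $I(V'';Y_D|V')$. Substituting these in (2) gives

$$R_{SR}\le I(V;Y_R|\boldsymbol\Pi Y_R),\qquad R_{SR}+R_{RD}\le I(V;Y_R)+I(U;Y_D|V).$$

Draw one triple $(V,X,U)$ per frame, independently across frames given $\Theta$. Let $V_m$ collect the variables $V$ of the frames with Rx-RS $m$. Summing over frames gives (17) and (18).

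**Applying Lemma 2.** Fix $m$ and take $\Omega_m=(\Theta_m,F,V_m)$. Under both definitions, $(V_m,X_m,U_m)$ is independent of $\mathbf H_{S,m}$ given $(\Theta_m,F)$. Hence $(X_m,U_m)$ is independent of $\mathbf H_{S,m}$ given $\Omega_m$, and

$$I(\mathbf H_{S,m};\Omega_m)=I(\mathbf H_{S,m};F|\Theta_m)\le H(F|\Theta_m)\le\ell_m .$$

Here $\ell_m$ is the expected number of bits broadcast by RS $m$. The last inequality holds because, for fixed $\Theta_m$, those bits form a prefix-free description of $F$.

Put $Z=\mathbf H_{n,m}U_m$. Factor $\mathbf H_{n,D}=\mathbf O\mathbf H'$, where $\mathbf O$ has $N$ orthonormal columns, and put $\boldsymbol\Lambda=\mathbf H'\mathbf H_{n,m}^{-1}$. In frames where $m$ is not the Rx-RS, put $Z=0$ and $\boldsymbol\Lambda=0$. The destination's output is equivalent to $\boldsymbol\Lambda Z$ plus standard noise.

Let $\Gamma(t)$ be the sum of the squared moduli of all channel entries in frame $t$. Then

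$$1+\|X_m\|^2+\|Z\|^2\le(1+\Gamma)\big(1+\|X_m\|^2+\|U_m\|^2\big).$$

Jensen's inequality and the power constraints now give the first condition in (6). The second holds because there are finitely many pairs $(m,n)$, and $\mathbb E\log(1+\|\mathbf H_{n,D}\|\,\|\mathbf H_{n,m}^{-1}\|)$ is finite for each.

Let $\bar Y_m,\bar Y_m^\perp,D_m$ be the resulting sequences, and put

$$J^{(m)}=H(D_m|V_m,\Theta)-H(\bar Y_m|V_m,\Theta),\qquad x^{(m)}=H(\bar Y_m|\bar Y_m^\perp,V_m,\Theta).$$

Conditioning on $(V_m,\Theta)$ is the same as conditioning on $(\Omega_m,\mathbf H_{S,m})$, and $H(D_m|V_m,\Theta)=H(D_m|\Omega_m)$. Summing (7) over $m$ gives

$$\beta_j\sum_mJ^{(m)}-\mu_j\sum_mx^{(m)}\le\sum_m\ell_m+O\big(T\sqrt{L\log L}\big).\tag{19}$$

**Conclusion.** Each frame has one Rx-RS. Given $\Theta$, its noiseless received power is at most $\Gamma(t)$ times the total conditional transmit power. By (16), the Gaussian capacity bound and Jensen's inequality,

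$$\sum_mH(\bar Y_m|\Theta)\le TN_RL+O(T),\qquad\sum_mH(\bar Y_m|\bar Y_m^\perp,\Theta)\le TNL+O(T).$$

For the second bound, complete $\boldsymbol\Pi(t)$ to a unitary matrix. Then $\bar Y_m^\perp(t)$ and the other $N$ rotated coordinates, rounded, determine $\bar Y_m(t)$ up to $O(1)$ choices.

The $m$th term of (17) equals $I(V_m;Y_{R,m}|\Theta)-I(V_m;\boldsymbol\Pi Y_{R,m}|\Theta)$. After removing the noise, it is at most $I(V_m;\bar Y_m|\bar Y_m^\perp,\Theta)+O(T)$. Likewise, the $m$th term of (18) is at most $H(\bar Y_m|\Theta)+J^{(m)}+O(T)$. Therefore

$$\sum_mx^{(m)}\le T(NL-R)+O(T),\qquad\sum_mJ^{(m)}\ge T(2R-N_RL)-O(T).$$

Since $x^{(m)}\ge0$, the first inequality gives $R\le NL+O(1)$. Substituting both in (19), dividing by $T$ and letting $T\to\infty$ gives (8). ∎

## Appendix D: Proof of Theorem 2

At each time, rotate the input by a unitary matrix determined by the channel of user 1, so that this user hears only the first $N$ coordinates $U$. Call the other $N$ coordinates $X$. Up to noise, user 1 receives $\mathbf H'U$ and user 2 receives $\mathbf HX+\mathbf GU$. The matrices $\mathbf H$ and $\mathbf G$ are independent and standard Gaussian, and they are independent of the channel of user 1.

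Apply Lemma 2 with $N_T=N_R=N$, $Z=\mathbf GU$ and $\boldsymbol\Lambda=\mathbf H'\mathbf G^{-1}$. Let $\Omega$ consist of the channels of user 1, the matrices $\mathbf G$, the feedback and the message of user 2. Then $I(\mathbf H;\Omega)\le TbL$, and (6) holds as in Appendix C. Since $a=0$ and $K=N$, inequality (7) becomes

$$(2j+1)\big[H(D|\Omega)-H(\bar Y|\mathbf H,\Omega)\big]-\frac{j(j+1)}NH(D|\Omega)\le TbL+O\big(T\sqrt{L\log L}\big).$$

Fano's inequality and (16) give

$$TR_1\le H(D|\Omega)+O(T),\qquad TR_2\le TNL-H(\bar Y|\mathbf H,\Omega)+O(T).$$

So the bracket is at least $T(R_1+R_2-NL)-O(T)$. Also, $H(D|\Omega)\le TNL+O(T)$. Dividing by $TL$ and letting $\rho\to\infty$ proves the inequality. The choice $g=N$, $j=N-1$ gives $b\ge N^2$. ∎
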